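# On causal independence in Bayesian hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a Bayesian hypergraph with small hyperedges can represent an effect produced by many independent causes. For noisy gates over a finite commutative monoid we prove a trichotomy. With $n$ causes and a fixed small error, the tails of the hyperedges need size $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$, according to an algebraic property of the monoid. Noisy-OR, three-level Noisy-MAX and Noisy-XOR represent the three cases. One hidden vertex with boundedly many states allows tails of size one in the first two cases, and allows no bound on the tails in the third. For Noisy-OR we find the optimal error, uniformly in the number of causes. It is $\Theta(d^{-2}\log d)$ with tails of size $d$, and $\exp(-\pi\sqrt{2K}+O(\log K))$ with ordinary arrows and a hidden vertex with $K$ states. For Noisy-MAX with $r+1$ levels, the latter error is $\exp(-\Theta(K^{1/(2r)}))$.

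## 1 Introduction

A directed graphical model specifies a joint distribution through one conditional distribution for each vertex. The table of a vertex grows exponentially with the number of its parents, so modelers often assume *independence of causal influence*: each cause makes its own random contribution, and a fixed operation combines the contributions [9, 20]. The best-known examples are Noisy-OR [17] and Noisy-MAX.

Javidian, Lu, Valtorta and Wang [11] introduced *Bayesian hypergraphs*, in which a conditional distribution is a normalized product of potentials, one for each directed hyperedge. Related models appear in [6, 19]. One of their main motivations was to display Noisy-OR, MIN and MAX graphically, by drawing a separate arrow from each cause. They caution that only half of the Noisy-OR table is computed as a product. In fact, separate arrows into a binary vertex give a logistic model [19], which is known to differ from Noisy-OR [18], and an exact representation needs a hyperedge containing all the causes (Proposition 1).

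This leads us to ask which forms of causal independence are *approximately* represented by small hyperedges, and at what cost. Table 1 gives the answer.

| Operation | Examples | Tail size for $n$ causes and fixed small error | Ordinary arrows and one bounded hidden vertex |
|---|---|---|---|
| saturating | OR, AND, capped sum | $O(1)$ | suffice |
| aperiodic, not saturating | MAX, MIN on at least 3 levels | $\Theta(\sqrt n)$ | suffice |
| not aperiodic | XOR | $\Theta(n)$ | do not suffice |

*Table 1: The classification in Theorems 1 and 2.*

For Noisy-OR we also determine the dependence on the error $\varepsilon$. Tails of size $\Theta(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}})$ are necessary and sufficient (Theorem 3). With ordinary arrows, the least number of hidden states is asymptotic to $\log^2(1/\varepsilon)/(2\pi^2)$ (Theorem 4).

The standard exact decompositions of these gates use a number of hidden variables that grows with $n$ [9], or potentials with negative entries [5]. The closest approximation result we know is the expansion $1-e^{-t}=\prod_{j\ge0}(1+e^{-2^jt})^{-1}$ of Jaakkola and Jordan [10]. Its first $h$ factors use few parameters, but amount to $K=2^h$ states and have error $1/K$. We know of no earlier lower bounds for these approximation problems.

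Our classification is analogous to the trichotomy of Aaronson, Grier and Schaeffer [1] for the quantum query complexity of regular languages. The classes differ, since OR costs $\sqrt n$ there and $O(1)$ here. The upper bound in Theorem 4 adapts the method of Braess and Hackbusch [2, 3] for approximating $1/x$ by exponential sums. The lower bound uses Newman's averaging argument [14] and the classical fact that exponential sums have Hankel matrices of low rank. The additional difficulty is that our approximants are ratios of such sums, in many variables and without symmetry.

Section 2 sets up the problem, and Section 3 collects tools. Section 4 proves the classification, and Section 5 proves the rates. Section 6 lists some open questions.

## 2 Terminology and concepts

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\sigma(z)=1/(1+e^{-z})$. Distances between distributions are in total variation. The causes are $x\in\{0,1\}^n$, and the effect $y$ takes values in a finite set $M$ with $|M|\ge2$. A *kernel* is a conditional distribution $Q(y\mid x)$. The distance between two kernels is the maximum over $x$ of the distance between their values.

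### 2.1 Kernels of a Bayesian hypergraph

A directed hyperedge $h$ has a tail $T(h)$ and a head $H(h)$. Suppose that the effect is a chain component by itself. The factorization of [11], in its form with a normalizing constant, is
$$Q(y\mid x)=\frac1{Z(x)}\prod_h\psi_h(x_{T(h)},y),$$
where $h$ ranges over the hyperedges into the effect, $\psi_h\ge0$, and $Z>0$. Kernels with vanishing potentials are limits of kernels with positive potentials. Taking logarithms therefore leads to the following definition.

**Definition 1.** A *direct kernel of order $d$* has the form $Q(y\mid x)\propto e^{p_y(x)}$, where the $p_y$ are real polynomials of degree at most $d$. A *$(d,K)$-kernel* has the form
$$Q(y\mid x)=\frac{\sum_{j=1}^K\theta_j(y)e^{p_j(x)}}{\sum_{j=1}^Ke^{p_j(x)}},\tag{1}$$
where the $p_j$ have degree at most $d$ and the $\theta_j$ are distributions on $M$.

Direct kernels of order $d$ are those given by positive potentials with tails of size at most $d$. In a $(d,K)$-kernel, these hyperedges point to a hidden vertex with $K$ states, which is the only parent of the effect. This also covers an effect with hidden neighbors in a chain component that has $K$ joint states. When $d=1$, only ordinary arrows are needed.

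### 2.2 Noisy gates

Let $\oplus$ be a commutative and associative operation on $M$ with identity $0$. We write $ka$ for the sum of $k$ copies of $a$.

**Definition 2.** Let $\xi_0,\dots,\xi_n$ be independent $M$-valued random variables with laws $\mu_0,\dots,\mu_n$. The corresponding *Noisy-$M$ gate* is the kernel $P$ for which $P(\cdot\mid x)$ is the law of
$$Y=\xi_0\oplus\bigoplus_{i:\,x_i=1}\xi_i.$$

Let $E_M(d)$ be the supremum, over all $n$ and all Noisy-$M$ gates, of the distance from the gate to the set of direct kernels of order $d$. Define $E_M(d,K)$ in the same way with $(d,K)$-kernels.

We write $\mathrm{MAX}_r=(\{0,\dots,r\},\max)$ and $\mathrm{OR}=\mathrm{MAX}_1$. Gates with all $\mu_i(0)>0$ are dense, and such a Noisy-OR gate has the form
$$P(1\mid x)=g(t(x)),\qquad g(t)=1-e^{-t},\qquad t(x)=w_0+\sum_iw_ix_i,\quad w_i\ge0.\tag{2}$$

**Proposition 1.** *Let $n\ge2$ and $w_1,\dots,w_n>0$. If the gate (2) factorizes over hyperedges into the effect, then some tail contains all $n$ causes.*

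*Proof.* If $w_0=0$, then $P(1\mid x)$ vanishes only at $x=0$. A potential that vanishes there must therefore involve every cause. If $w_0>0$, all potentials are positive, and the log-odds equal $\log(e^t-1)=t-\sum_{j\ge1}e^{-jt}/j$. In their multilinear expansion, the coefficient of $x_1\cdots x_n$ is
$$-\sum_{j\ge1}\frac{e^{-jw_0}}j\prod_{i=1}^n(e^{-jw_i}-1).$$
All terms are nonzero and have the same sign, so this coefficient is nonzero. ∎

We call $M$ *aperiodic* if there is $k\ge1$ with $ka=(k+1)a$ for all $a$. We call it *saturating* if there are $k\ge1$ and $\omega\in M$ such that every sum of at least $k$ nonzero elements, with repetitions allowed, equals $\omega$. Saturating monoids are aperiodic. Examples are OR and the capped sum $\min(a+b,r)$.

**Lemma 1.** *If $M$ is aperiodic and not saturating, then there are distinct elements $0,a,\omega$ with $a\oplus a=a$ and $a\oplus\omega=\omega$. If $M$ is not aperiodic, then some $a$ satisfies $sa\ne(s+1)a$ for all $s\ge0$.*

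*Proof.* In the first case, $\omega=\bigoplus_{b\in M}kb$ is absorbing, so $\omega\ne0$. If $kb=\omega$ for all $b\ne0$, then every sum of at least $k|M|$ nonzero elements equals $\omega$, which is excluded. Choose $b\ne0$ with $a=kb\ne\omega$. Then $a\oplus a=a$, and $a\ne0$ because $a\oplus b=a$. The second assertion holds because an equality $sa=(s+1)a$ persists for all larger $s$, and $M$ is finite. ∎

## 3 Polynomial approximation and symmetrization

We use the following known results.

**(F1)** [13] Divide the variables into $r$ groups. Average a polynomial of degree at most $d$ over the points of $\{0,1\}^n$ with $s_c$ ones in group $c$. The result is a polynomial of degree at most $d$ in $(s_1,\dots,s_r)$.

**(F2)** [15, 16] A polynomial within $1/3$ of the Boolean OR on $\{0,1\}^n$ has degree $\Omega(\sqrt n)$. For fixed $j$ and $\eta>0$, the indicator of $\sum_ix_i\ge j$ is within $\eta$ of a polynomial of degree $O(\sqrt n)$.

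**(F3)** (Markov, Chebyshev and Jackson; see [4].) Suppose that $\deg q\le d$ and $|q|\le1$ on an interval $I$. Then $|q'|\le2d^2/|I|$ on $I$. At a real point at distance $h$ from $I$,
$$|q|\le\min\{e^{2d\sqrt{h/|I|}},\ (2+4h/|I|)^d\}.$$
Moreover, for $d\ge3$, every $f\in C^3(I)$ is within $O((|I|/d)^3\max_I|f'''|)$ of a polynomial of degree at most $d$.

**(F4)** (Generalized Gaussian quadrature [12, Chapter II].) Given a finite positive measure on a compact interval and at most $2m$ real numbers $t$, there is a positive measure on that interval with at most $m$ atoms that gives the same integral to each of the functions $\lambda\mapsto e^{-t\lambda}$.

**(F5)** (Ganelius [7].) There is a constant $C$ such that for every $l$ there are $\zeta_1,\dots,\zeta_l>0$ with
$$\max_{0\le\zeta\le1}\ \zeta\prod_{j=1}^l\left|\frac{\zeta-\zeta_j}{\zeta+\zeta_j}\right|\le Ce^{-\pi\sqrt l}.$$
After a small perturbation and an increase of $C$, the $\zeta_j$ may be taken distinct.

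Averaging the polynomials in (1) need not preserve the error. We repair this by first passing to a subset of the causes.

**Lemma 2.** *For every $K$ and $\eta>0$ there is a partition of $\mathbb R$ into finitely many intervals with the following property. Put $z,z'\in\mathbb R^K$ in the same cell if $z_i-z_j$ and $z'_i-z'_j$ lie in the same interval for all $i,j$. Then the cells are convex, and on each cell the distribution $(e^{z_j}/\sum_ie^{z_i})_j$ varies by at most $\eta$.*

*Proof.* Cells are intersections of half-spaces. The $j$th probability is $(1+\sum_{i\ne j}e^{z_i-z_j})^{-1}$. As a function of the differences, it extends continuously to the compact space $[-\infty,\infty]^{K-1}$, and so is uniformly continuous there. ∎

**Lemma 3.** *Let $\varepsilon>E_M(d,K)$, let $\mu_1,\dots,\mu_r$ be laws on $M$, and let $m\ge1$. There is an expression (1), with polynomials of degree at most $d$ in $s=(s_1,\dots,s_r)$, that is within $\varepsilon$ of the convolution $\mu_1^{*s_1}*\dots*\mu_r^{*s_r}$ for all $s\in\{0,\dots,m\}^r$. The same holds for direct kernels when $\varepsilon>E_M(d)$.*

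*Proof.* Choose $\eta>0$ with $\varepsilon-\eta>E_M(d,K)$. Take the gate with $\xi_0=0$ and $r$ groups of $n$ causes, those in group $c$ having law $\mu_c$. Approximate it within $\varepsilon-\eta$ by (1). Color each $x$ by the cell of $(p_j(x))_j$ in Lemma 2. The number of colors does not depend on $n$.

Apply the product Ramsey theorem [8] once for each $s$. For large $n$, it gives $m$ causes in each group such that the color of an $x$ supported on these causes depends only on its vector $s$ of counts. Average each $p_j$ over these $x$ with counts $s$. By (F1), we obtain polynomials of degree at most $d$ in $s$. By convexity, the averaged vector stays in the same cell. Keeping the $\theta_j$, we therefore change the output by at most $\eta$. Since the $\theta_j$ are kept, the argument also applies to direct kernels. ∎

## 4 Classification of noisy gates

We regard laws on $M$ as elements of the commutative algebra $\mathbb R[M]$ under convolution. Its identity is the point mass $\delta_0$, and its $\ell_1$ norm is submultiplicative. Put $\nu_i=\mu_i-\delta_0$ and $\tau(x)=\sum_ix_i\Pr(\xi_i\ne0)$, so that $\sum_ix_i\|\nu_i\|=2\tau(x)$. Then
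$$P(\cdot\mid x)=\mu_0*\prod_{i=1}^n(\delta_0+x_i\nu_i)=\mu_0*\sum_{j\ge0}e_j(x),\qquad\|e_j(x)\|\le\frac{(2\tau(x))^j}{j!},\tag{3}$$
where $e_j(x)$ is the $j$th elementary symmetric polynomial in the $x_i\nu_i$.

### 4.1 Hypergraphs without hidden vertices

**Theorem 1.** *Fix $M$ and $0<\varepsilon\le1/10$. Let $d(n)$ be the least $d$ such that every Noisy-$M$ gate with $n$ causes is within $\varepsilon$ of a direct kernel of order $d$.*

1. *If $M$ is saturating, then $d(n)=O(1)$.*
2. *If $M$ is aperiodic and not saturating, then $d(n)=\Theta(\sqrt n)$.*
3. *If $M$ is not aperiodic, then $d(n)=\Theta(n)$.*

*Proof.* Let $\eta>0$ be small. All constants below depend only on $M$ and $\eta$. Approximating $\log(s+3\eta/2)$ gives a polynomial $\Lambda$ with $|e^{\Lambda(s)}-s|\le2\eta$ on $[-\eta,1+\eta]$. We obtain the following rule.

> (∗) If $|f_y(x)-P(y\mid x)|\le\eta$ for all $y$, then the direct kernel with $p_y=\Lambda(f_y)$ is within $3|M|\eta$ of $P$ at $x$.

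*Case 1.* The number of nonzero contributions from active causes has mean $\tau=\tau(x)$ and variance at most $\tau$. Hence there is $T\ge1$ such that $P(\omega\mid x)\ge1-\eta$ whenever $\tau\ge T$. Choose $m$ with $\sum_{j>m}(8T)^j/j!\le\eta$. Let $f$ be the truncation of (3) at $j=m$, and put $p_y=\Lambda(f_y)$.

Rule (∗) applies when $\tau\le4T$. For all $x$ we have $|f_y|\le(1+2\tau)^m$, so $|p_y|\le C\tau^C$ when $\tau\ge4T$. Now add $(\tau/2T)^l$ to $p_\omega$.

- If $\tau\le T$, this changes $p_\omega$ by at most $2^{-l}$.
- If $T\le\tau\le4T$, it increases $Q(\omega\mid x)$, which was already $1-O(\eta)$.
- If $\tau\ge4T$, then $p_\omega$ exceeds every other $p_y$ by at least $(\tau/2T)^l-2C\tau^C$. This tends to infinity with $l$, uniformly in $\tau\ge4T$.

Thus a large constant $l$ gives error $O(|M|\eta)$ everywhere, with bounded degree.

*Case 2.* Fix the values of $\xi_0,\dots,\xi_n$. By aperiodicity, $Y$ is a function of the $k|M|$ indicators of the events
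$$\#\{i\ge1:x_i=1,\ \xi_i=a\}\ge j\qquad(a\in M,\ j\in[k]).$$
Write the indicator of $Y=y$ as a multilinear polynomial in these indicators. Only finitely many such polynomials can occur. Substitute sufficiently accurate approximations from (F2), and average over $\xi$. This gives a polynomial $f_y$ of degree $O(\sqrt n)$ within $\eta$ of $P(y\mid x)$. Rule (∗) gives the upper bound.

For the lower bound, take $a,\omega$ from Lemma 1. Let $\xi_0$ be uniform on $\{0,\omega\}$, and let $\xi_i=a$ for $i\ge1$. Then $Y$ is uniform on $\{0,\omega\}$ when $x=0$, and on $\{a,\omega\}$ otherwise. For a direct kernel within $1/10$ of this gate, $q=p_\omega-p_a$ satisfies $q(0)\ge\log4$ and $|q(x)|\le\log(3/2)$ for $x\ne0$. Since $\log(3/2)/\log4<1/3$, the polynomial $1-q/q(0)$ is within $1/3$ of OR. Now apply (F2).

*Case 3.* Clearly $d(n)\le n$. Take $a$ from Lemma 1 and the deterministic gate $Y=(\sum_ix_i)a$. Put $b=|M|a$ and $c=(|M|+1)a$, so that $b\ne c$. For $s\ge|M|$, the sequence $sa$ is periodic with period at most $|M|$. Hence $\Omega(n)$ values $s<n$ satisfy $sa=b$ and $(s+1)a=c$. The average of $p_b-p_c$ from (F1) is positive at each such $s$ and negative at $s+1$. It therefore has $\Omega(n)$ roots. ∎

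### 4.2 Hypergraphs with one hidden vertex

**Theorem 2.** *If $M$ is aperiodic, then $E_M(1,K)\to0$ as $K\to\infty$. Otherwise $E_M(d,K)\ge1/2$ for all $d$ and $K$.*

*Proof.* Suppose that $M$ is aperiodic, and fix $\eta>0$. We first show that boundedly many linear statistics almost determine the output law.

For $a\ne0$ put $\tau_a(x)=\sum_ix_i\mu_i(a)$. Choose $T\ge1$ so that, whenever $\tau_a(x)\ge T-1$, the active causes contribute $a$ at least $k$ times with probability at least $1-\eta/|M|$. Choose $m\ge1$ with $\sum_{j>m}(2|M|(T+1))^j/j!\le\eta$, and put $R=2^m|M|(T+1)$.

For $A\subseteq M\setminus\{0\}$, define $\nu_i^A$ like $\nu_i$, after replacing the values of $\xi_i$ that lie in $A$ by $0$. Let $S(x)$ list all the $\tau_a(x)$ and all coordinates of the power sums
$$\sum_ix_i(\nu_i^A)^{*j}\qquad(A\subseteq M\setminus\{0\},\ j\in[m]).$$
The map $S$ is linear and has bounded dimension. Let $\bar S$ be $S$ with each coordinate clipped to $[-R,R]$.

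We claim that there is $\delta\in(0,1)$, depending only on $M$ and $\eta$, such that $\|\bar S(x)-\bar S(x')\|_\infty\le\delta$ puts $P(\cdot\mid x)$ within $5\eta$ of $P(\cdot\mid x')$. Let $A=\{a\ne0:\tau_a(x)\ge T\}$. For $z\in\{x,x'\}$ we have $\tau_a(z)\ge T-1$ for $a\in A$, and $\tau_a(z)\le T+1$ for the other nonzero $a$. Hence $P(\cdot\mid z)$ is within $\eta$ of
$$\delta_{\omega_A}*\mu_0*\prod_i(\delta_0+z_i\nu_i^A),\qquad\omega_A=\bigoplus_{a\in A}ka.$$
As in (3), truncating the product at degree $m$ costs at most $\eta$. By Newton's identities, the truncation is a fixed polynomial in the power sums belonging to $A$. These have norm at most $R$, so they are not clipped. Uniform continuity proves the claim.

Take a uniform grid in $[-R,R]$ that contains both endpoints and has spacing $h\le\delta/2$. The hidden states are the vectors $v$, of the same dimension as $S$, with coordinates in the grid. Put
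$$p_v(x)=\beta\,(2v\cdot S(x)-|v|^2).$$
This has degree one and gives $v$ probability proportional to $e^{-\beta|v-S(x)|^2}$. If $\|v-\bar S(x)\|_\infty>h$, then $|v-S(x)|^2$ exceeds its minimum over the states by at least $3h^2/4$. For a large constant $\beta$, such states have total probability at most $\eta$.

Let $\theta_v=P(\cdot\mid x^v)$, where $x^v$ is any input with $\|v-\bar S(x^v)\|_\infty\le h$. If there is none, choose $\theta_v$ arbitrarily. By the claim, the resulting kernel has error at most $6\eta$.

Now suppose that $M$ is not aperiodic and $E_M(d,K)<\varepsilon<1/2$. Apply Lemma 3 to the point mass at the element $a$ of Lemma 1. The approximating laws at $s$ and $s+1$ are at distance at least $1-2\varepsilon$ for every $s<m$. They therefore come from different cells of Lemma 2, taken with $\eta<1-2\varepsilon$. So in every interval $[s,s+1]$, some nonconstant difference $p_i-p_j$ attains an endpoint of the partition. Each difference attains each endpoint at most $d$ times. This bounds $m$, although $m$ was arbitrary. ∎

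## 5 Approximation rates for Noisy-OR and Noisy-MAX

By (2), an upper bound for Noisy-OR follows by approximating $g$ on $[0,\infty)$ and substituting $t=t(x)$.

### 5.1 The size of the tails

**Theorem 3.** *As $d\to\infty$, $E_{\mathrm{OR}}(d)=\Theta(d^{-2}\log d)$.*

*Proof.* We first prove the upper bound. The identity $J(\sin^2\vartheta)=(\sin d\vartheta/(d\sin\vartheta))^2$ defines a polynomial $J$ of degree $d-1$, a form of the Fejér kernel. It satisfies $J(0)=1$ and $0\le J(s)\le\min\{1,1/(d^2s)\}$ on $(0,1]$. Hence
$$\ell(s)=-\int_s^1\frac{1-J(v)}v\,dv$$
is a polynomial, nondecreasing on $[0,1]$, with $0\le\ell(s)-\log s\le1/(d^2s)$. Using this for $s\ge d^{-2}$, and monotonicity for smaller $s$, we get
$$s\le e^{\ell(s)}\le s+3d^{-2}\qquad(0\le s\le1).\tag{4}$$
Also $|\ell|\le\max|J'|\le2d^2$ on $[0,1]$ by (F3).

Put $T=32\log d$. The function $f(t)=\log((e^t-1)/t)$ has bounded third derivative on $[0,\infty)$. For large $d$, (F3) gives a polynomial $\tilde f$ of degree at most $d$ within $d^{-2}$ of $f$ on $[0,T]$. Let
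$$p_0(t)=\log T+\ell(t/T)+\tilde f(t).$$
By (4), $Te^{\ell(t/T)+f(t)}$ lies between $e^t-1$ and $e^t-1+3Td^{-2}e^t$. The map $z\mapsto z/(1+z)$ has derivative at most $e^{-2t}$ for $z\ge e^t-1$. Therefore $|\sigma(p_0)-g|\le(3T+1)/d^2$ on $[0,T]$.

To control larger $t$, let $p(t)=p_0(t)+(8t/T)^d$. On $[0,T/16]$ the new term is at most $2^{-d}$. On $[T/16,T]$ we have $g\ge1-d^{-2}$, so increasing $p_0$ does no harm. Finally, $|p_0|\le3d^2$ on $[0,T]$, so for $t\ge T$ (F3) gives
$$p(t)\ge(2^d-3d^2)(4t/T)^d\ge2\log d.$$
Thus $|\sigma(p)-g|=O(d^{-2}\log d)$ on $[0,\infty)$.

For the lower bound, let $d$ be large and $E_{\mathrm{OR}}(d)<\varepsilon\le1/d$. For each $j$, Lemma 3 gives a polynomial $p$ of degree at most $d$ with $|\sigma(p)-g|\le\varepsilon$ at the multiples of $2^{-j}$ in $[0,j]$. For large $j$, these polynomials are uniformly bounded at $d+1$ fixed dyadic points of $[1,2]$. A subsequence converges to a polynomial $p$ with $|\sigma(p)-g|\le\varepsilon$ on $[0,\infty)$.

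Put $h=100\varepsilon$, $L=\frac14\log(1/\varepsilon)$ and $I=[h,L]$. On $[h,2L]$, both $g$ and $1-g$ are at least $50\varepsilon$, so $|p(t)-\log(e^t-1)|\le0.05$ there. Hence
$$q(t)=p(2t)-p(t)-t$$
is within $0.1$ of $\log(1+e^{-t})$ on $I$. In particular, $|q|\le1$ on $I$ and $q(h)\ge1/2$, whereas $q(0)=0$.

Put $\kappa=hd^2/|I|$. Bound $q'$ on $I$ by (F3), and then apply the growth bound in (F3) to $q'$ on $[0,h]$. This gives
$$\tfrac12\le q(h)-q(0)\le2\kappa e^{2\sqrt\kappa}.$$
So $\kappa\ge1/10$. Since $|I|=\Omega(\log d)$, we obtain $\varepsilon=\Omega(d^{-2}\log d)$. ∎

### 5.2 The number of hidden states

We write $A\succeq B$ if $A-B$ is positive semidefinite, and $A\circ B$ for the entrywise product. Schur's product theorem states that $A\circ B\succeq0$ whenever $A,B\succeq0$.

**Lemma 4.** *Let $m\ge2$ and $\lambda=\frac12e^{-\pi\sqrt{2(m-1)}}$. There are distinct rationals $s_1,\dots,s_m\in(0,2)$ and numbers $b_i\in(0,1]$ such that, with $C_{ij}=1/g(s_i+s_j)$ and $\gamma_i=g(2s_i)$,*
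$$\gamma_ib_i\ge\lambda,\qquad C\succeq\frac1m\operatorname{diag}(b_i/\gamma_i),\qquad C_{ij}\le(\gamma_i\gamma_j)^{-1/2}.$$

*Proof.* For distinct $s_i>0$, put $u_i=e^{-s_i}$ and
$$b_i=\prod_{j\ne i}\left(\frac{u_i-u_j}{1-u_iu_j}\right)^2.$$
The matrix $C_{ij}=\sum_{l\ge0}u_i^lu_j^l$ is positive definite, which gives the third inequality. Cauchy's determinant formula gives $(C^{-1})_{ii}=\gamma_i/b_i$. By Cauchy–Schwarz, $v^{\mathsf T}Cv\ge v_i^2/(C^{-1})_{ii}$ for each $i$. Averaging over $i$ gives the second inequality.

It remains to choose the points. Let $\zeta_1,\dots,\zeta_m\in(0,1]$ maximize
$$\prod_i\zeta_i\prod_{i<j}\left(\frac{\zeta_i-\zeta_j}{\zeta_i+\zeta_j}\right)^2.$$
A maximum exists because this expression tends to zero when any coordinate does, and the maximizing points are distinct. Each $\zeta_i$ maximizes
$$F_i(\zeta)=\zeta\prod_{j\ne i}\left(\frac{\zeta-\zeta_j}{\zeta+\zeta_j}\right)^2$$
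on $(0,1]$. As in [14], we use the identity
$$\int_0^\infty\log\left|\frac{\zeta+a}{\zeta-a}\right|\frac{d\zeta}\zeta=4\sum_{l\text{ odd}}\frac1{l^2}=\frac{\pi^2}2\qquad(a>0),$$
whose integrand is nonnegative. Put $L=\pi\sqrt{2(m-1)}$. Averaging $\log F_i$ against $d\zeta/(L\zeta)$ on $[e^{-L},1]$ gives
$$\log F_i(\zeta_i)\ge-\frac L2-\frac{(m-1)\pi^2}L=-L.$$

Take $u_i=(2-\zeta_i)/(2+\zeta_i)\in[1/3,1)$. Then $b_i=F_i(\zeta_i)/\zeta_i$ and $\gamma_i\ge8\zeta_i/9$. Hence $\gamma_ib_i>\lambda$ and $s_i\le\log3<2$. A small perturbation makes the $s_i$ rational. ∎

**Theorem 4.** *There is an absolute constant $C$ such that, for all $K\ge1$,*
$$\frac1{10K^2}\,e^{-\pi\sqrt{2K}}\le E_{\mathrm{OR}}(1,K)\le CK\,e^{-\pi\sqrt{2K}}.$$

*Proof.* We first prove the lower bound. Let $\varepsilon>E_{\mathrm{OR}}(1,K)$, and take the points of Lemma 4 with $m=K+1$. They are integer multiples of some $w>0$. Apply Lemma 3 to causes of weight $w$. It gives functions $N$ and $Z>0$, each a nonnegative combination of at most $K$ real exponentials, with
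$$|N(t)-g(t)Z(t)|\le\varepsilon Z(t)\qquad\text{for all }t=s_i+s_j.$$
Define
$$\mathbf Z_{ij}=\frac{Z(s_i+s_j)}{\sqrt{Z(2s_i)Z(2s_j)}},\qquad\mathbf N_{ij}=\frac{N(s_i+s_j)}{\sqrt{Z(2s_i)Z(2s_j)}}.\tag{5}$$
Each exponential contributes a positive semidefinite matrix of rank at most one. So $\mathbf N,\mathbf Z\succeq0$, and $\mathbf Zv=0$ for some $v\ne0$. The diagonal entries of $\mathbf Z$ equal $1$, so all its entries are at most $1$. Consequently
$$|(\mathbf N\circ C-\mathbf Z)_{ij}|\le\varepsilon C_{ij},\qquad\mathbf N_{ii}\ge\gamma_i-\varepsilon.$$
The first bound and Lemma 4 give
$$v^{\mathsf T}(\mathbf N\circ C)v\le\varepsilon\Big(\sum_i\frac{|v_i|}{\sqrt{\gamma_i}}\Big)^2\le\varepsilon m\sum_i\frac{v_i^2}{\gamma_i}.$$
The second bound, Lemma 4 and Schur's theorem give
$$v^{\mathsf T}(\mathbf N\circ C)v\ge\frac1m\sum_i\mathbf N_{ii}b_i\frac{v_i^2}{\gamma_i}\ge\frac{\lambda-\varepsilon}m\sum_i\frac{v_i^2}{\gamma_i}.$$
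Hence $\varepsilon\ge\lambda/(m^2+1)$, which implies the lower bound.

For the upper bound we may assume that $K$ is large. Put
$$L=\pi\sqrt{2K},\qquad\rho=\lceil L/\log2\rceil,\qquad R=2^\rho,\qquad\beta=1+K^{-1/2},\qquad l=2K-4-\rho.$$
The sum $S(t)=\sum_{j=1}^Re^{-jt}$ satisfies $S(t)\le1/t$ and
$$0\le\frac1{1+S(t)}-g(t)=\frac{e^{-(R+1)t}}{1+S(t)}\le\frac1R\le e^{-L}.\tag{6}$$
Take $\zeta_1,\dots,\zeta_l$ from (F5). Apply (F4) to counting measure on $\{1,\dots,R\}$. It gives a sum $D(t)=\sum_jc_je^{-\lambda_jt}$ of at most $K-1$ terms, with $c_j>0$ and $\lambda_j\in[1,R]$, that agrees with $S$ at the points
$$0,\qquad2^{-j}\quad(0\le j\le\rho),\qquad L\zeta_j^{1/\beta}\quad(1\le j\le l).$$
The function $1/(1+D)$ has the form (1) with $d=1$ and at most $K$ states. We show that it is close to $g$.

First, $D(t)\le2/t$ for all $t>0$. For $t\le1$ this follows from monotonicity and interpolation at $0$ and the points $2^{-j}$. For $t\ge1$ we have $D(t)\le D(1)e^{1-t}\le1/t$.

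Since $|D(z)|\le D(\operatorname{Re}z)$, and likewise for $S$, the function $G(z)=z(S(z)-D(z))$ satisfies
$$|G(z)|\le\frac3{\cos(\pi/(2\beta))}\le3(\sqrt K+1)\qquad\text{for }|\arg z|<\frac\pi{2\beta}.$$
The map $\zeta=(z/L)^\beta$ takes this sector onto the right half-plane, and takes zeros of $G$ to the points $\zeta_j$. Put $B(\zeta)=\prod_j(\zeta-\zeta_j)/(\zeta+\zeta_j)$. The Schwarz lemma gives $|G|\le3(\sqrt K+1)|B|$. For $0<t\le L$, using $|B|\le1$, we obtain
$$t^2|S(t)-D(t)|\le3(\sqrt K+1)L\,(\zeta|B(\zeta)|)^{1/\beta}\le\delta:=C_1Ke^{-L}.\tag{7}$$
The last step uses (F5) and $\pi\sqrt l/\beta=L-O(1)$. We take the absolute constant $C_1$ to be at least $1$.

Let $4\delta\le t\le L$. By (6), $1+S\ge1/(2t)$. By (7), $|S-D|\le1/(4t)$, so $1+D\ge1/(4t)$. Therefore
$$\left|\frac1{1+D}-\frac1{1+S}\right|\le8t^2|S-D|\le8\delta.$$
Thus $1/(1+D)$ is within $9\delta$ of $g$ on $[4\delta,L]$. Both functions are increasing with values in $[0,1]$, and we have $g(4\delta)\le4\delta$ and $g(L)\ge1-\delta$. So they are within $13\delta$ of each other on all of $[0,\infty)$. ∎

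**Remark 1.** Consider a Bayesian network with $N$ Noisy-OR vertices. Coupling the vertices in a topological order shows that the errors of the gates add. So the network is within $\varepsilon$ of the marginal of a Bayesian hypergraph with only ordinary arrows and one hidden vertex per gate. As $N/\varepsilon\to\infty$, it suffices to give each hidden vertex $(1+o(1))\log^2(N/\varepsilon)/(2\pi^2)$ states, whatever the in-degrees and the weights.

### 5.3 Comparison between Noisy-OR and Noisy-MAX

**Theorem 5.** *For fixed $r\ge1$ and $K\to\infty$, $E_{\mathrm{MAX}_r}(1,K)=\exp(-\Theta(K^{1/(2r)}))$.*

*Proof.* We may assume that all $\mu_i(0)>0$. For $c\in[r]$, define $t_c(x)$ by
$$e^{-t_c(x)}=\frac{P(Y\le c-1\mid x)}{P(Y\le c\mid x)}.$$
Both probabilities are products over the leak $\xi_0$ and the active causes. So $t_c$ is affine with nonnegative coefficients, and
$$P(c\mid x)=g(t_c)\,e^{-t_{c+1}-\dots-t_r}.\tag{8}$$
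Thus $Y$ is distributed as the largest index that fires among $r$ conditionally independent Noisy-OR gates, or $0$ if none fires. Approximate each gate by Theorem 4 with $\lfloor K^{1/r}\rfloor$ states, and take the tuple of these states as the hidden state. This proves the upper bound.

For the lower bound, let $\varepsilon>E_{\mathrm{MAX}_r}(1,K)$ and $m=\lfloor K^{1/r}\rfloor+1$. Take $\lambda$ and the $s_i$ from Lemma 4, and let $\Gamma=\{s_1,\dots,s_m\}^r$. Choose $w>0$ so that all the $s_i$ are integer multiples of $w$, and apply Lemma 3 with $\mu_c=e^{-w}\delta_0+(1-e^{-w})\delta_c$.

Let $Z(t)$, for $t\in\mathbb R^r$, be the resulting denominator in (1). Let $N_c(t)$ be the numerator for the output $c$, multiplied by $e^{t_{c+1}+\dots+t_r}$. These are nonnegative combinations of at most $K$ real exponentials. By (8),
$$|N_c(t)-g(t_c)Z(t)|\le e^{4r}\varepsilon Z(t)\qquad(t\in\Gamma+\Gamma).$$
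Form matrices $\mathbf Z,\mathbf N_c\succeq0$ indexed by $\Gamma$ as in (5), and put $(C_c)_{ab}=1/g(a_c+b_c)$. By Lemma 4, the entries of $C_c$ are at most $1/\lambda$. So $\mathbf Z-\mathbf N_c\circ C_c$ has operator norm at most
$$\eta=m^re^{4r}\varepsilon/\lambda.$$

Let $\Pi_c$ set to zero the entries with $a_c\ne b_c$. This map preserves $\succeq$ and fixes the identity matrix $\mathbf I$. Since the numbers $b_i$ of Lemma 4 are at least $\lambda$, we have $C_c\succeq\kappa\,\Pi_cC_c$ with $\kappa=\lambda/m$. Schur's theorem gives $\mathbf N_c\circ C_c\succeq\kappa\,\Pi_c(\mathbf N_c\circ C_c)$, and hence
$$\mathbf Z\succeq\kappa\,\Pi_c\mathbf Z-2\eta\mathbf I.$$
Apply $\Pi_1\cdots\Pi_{c-1}$ to this inequality, and combine the results for $c=1,\dots,r$. Since $\Pi_1\cdots\Pi_r\mathbf Z=\mathbf I$, we obtain $\mathbf Z\succeq(\kappa^r-2r\eta)\mathbf I$. But $\mathbf Z$ has rank at most $K<m^r$. So $2r\eta\ge\kappa^r$, that is,
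$$\varepsilon\ge\frac{\lambda^{r+1}}{2re^{4r}m^{2r}}=\exp(-O(K^{1/(2r)})).\qquad∎$$

## 6 Conclusion and Future Work

We have determined which forms of causal independence can be approximated by Bayesian hypergraphs with small hyperedges. Noisy-OR has no exact finer factorization, but it can be approximated uniformly in the number of causes. The error decays polynomially in the size of the tails and root-exponentially in the number of hidden states. Noisy-MAX with three or more levels needs either growing tails or a hidden vertex. Noisy-XOR needs growing tails even with a bounded hidden vertex.

Three questions remain open. First, we have not determined the joint rate in $d$ and $K$. We conjecture that $E_{\mathrm{OR}}(d,K)=d^{-2(K-1)+o(1)}$ for fixed $K\ge2$. Second, our lower bounds with a hidden vertex use Ramsey's theorem and hence very many causes, and it would be useful to know how few causes suffice. Third, the lower bounds of Theorems 4 and 5 concern a single hidden vertex or chain component, and we do not know the optimal rates for several hidden components.

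## References

1. Aaronson, S., Grier, D. and Schaeffer, L. (2019). A quantum query complexity trichotomy for regular languages. *Proc. 60th IEEE FOCS*.
2. Braess, D. and Hackbusch, W. (2005). Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.* **25**, 685–697.
3. Braess, D. and Hackbusch, W. (2009). On the efficient computation of high-dimensional integrals and the approximation by exponential sums. In *Multiscale, Nonlinear and Adaptive Approximation*. Springer.
4. DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
5. Díez, F. J. and Galán, S. F. (2003). Efficient computation for the noisy MAX. *Int. J. Intell. Syst.* **18**, 165–177.
6. Enouen, J., Zheng, Y., Ng, I., Liu, Y. and Zhang, K. (2025). Higher-order causal structure learning with additive models. arXiv:2511.03831.
7. Ganelius, T. (1976). Rational approximation in the complex plane and on the line. *Ann. Acad. Sci. Fenn. Ser. A I Math.* **2**, 129–145.
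8. Graham, R. L., Rothschild, B. L. and Spencer, J. H. (1990). *Ramsey Theory*, 2nd ed. Wiley.
9. Heckerman, D. and Breese, J. S. (1996). Causal independence for probability assessment and inference using Bayesian networks. *IEEE Trans. Syst. Man Cybern. A* **26**, 826–831.
10. Jaakkola, T. S. and Jordan, M. I. (1996). Computing upper and lower bounds on likelihoods in intractable networks. *Proc. 12th UAI*. arXiv:1302.3586.
11. Javidian, M. A., Lu, L., Valtorta, M. and Wang, Z. (2018). On a hypergraph probabilistic graphical model. arXiv:1811.08372.
12. Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.
13. Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
14. Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11**, 11–14.
15. Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4**, 301–313.
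16. Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *Proc. 24th ACM STOC*, 468–474.
17. Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
18. Saul, L. K., Jaakkola, T. and Jordan, M. I. (1996). Mean field theory for sigmoid belief networks. *J. Artificial Intelligence Res.* **4**, 61–76.
19. Wiegerinck, W. and Heskes, T. (2002). IPF for discrete chain factor graphs. *Proc. 18th UAI*. arXiv:1301.0613.
20. Zhang, N. L. and Poole, D. (1996). Exploiting causal independence in Bayesian network inference. *J. Artificial Intelligence Res.* **5**, 301–328.
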